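# On Empirical Bayes Variational Autoencoders in High Dimension: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model behind variational autoencoders with Gaussian decoders, $x=G(z)+\sigma\zeta\in\mathbb R^D$. The prior of $z\in[0,1]^d$ is arbitrary, and $G$ lies in a Hölder ball of smoothness $\alpha\ge1$. For all $\sigma\in(0,1]$ and $D\ge n^\eta$, with $\eta>0$ fixed, we determine the minimax squared Hellinger risk up to powers of $\log n$. The rate has infinitely many phases. As $n$ grows, nonparametric stretches alternate with parametric plateaus $\sigma^{-d}D^k/n$, one for each moment order $k$; the plateaus open when $\alpha>1$ and $\sigma$ is small.

For $\alpha\ge d/2$, we then consider a globally optimized empirical Bayes variational autoencoder whose decoder means lie in the Hölder ball. Its risk is at most four times its approximation error plus the minimax rate, up to logarithms. The prior and encoder families are arbitrary, and the learned decoder variance needs no lower bound. With softmax encoders the minimax rate is attained. This oracle inequality fails for $\alpha<d/2$.

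## 1. Introduction

A variational autoencoder (VAE; Kingma and Welling, 2014) explains high-dimensional data by a low-dimensional latent variable, a smooth generator and noise. Tang and Yang (2021) analyzed the empirical Bayes VAE (EBVAE), in which the prior is learned together with the encoder and decoder. They asked how well it can learn the data density.

Their main application concerns Gaussian encoders and decoders. Write $d$ for the latent dimension, $D$ for the data dimension, $\alpha$ for the smoothness and $\sigma$ for the noise level. They assume an invertible generator, a prior with $d_\beta$ parameters and a lower bound on the decoder noise. When this lower bound is of order $\sigma$, their risk bound is, up to logarithms,
$$\sigma^2+\frac{d_\beta+\sigma^{-2d/\alpha}}{n\sigma^2}.$$
The constants are unspecified polynomials in $D$, and no lower bound on the risk is given.

In the applications that motivate VAEs, $D$ is large and $\sigma$ is small, so neither can be treated as a constant. We therefore ask two questions. What is the best possible risk as a joint function of $(n,D,\sigma)$? Does maximizing the evidence lower bound (ELBO) achieve it?

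A natural guess for the first question is the rate of $D$ simultaneous nonparametric regressions. This turns out to describe only the first of infinitely many phases.

### 1.1. Related Work

Chae et al. (2023) bound the risk of sieve maximum likelihood in this model through the entropy of the generator class. Kwon and Chae (2024) obtain nearly optimal rates for smooth densities in fixed dimension. Yakovlev and Puchkin (2025) and Yakovlev, Markovich and Puchkin (2025) study score matching for noisy low-dimensional generators. The former paper uses a uniform prior and a coordinatewise Hölder norm, and allows polynomially growing $D$. It obtains a total variation bound of order $n^{-\alpha/(6\alpha+2d)}$ times a large power of $D$, and notes that the minimax problem for the score is nontrivial. Chakraborty and Dunson (2026) study the effect of growing ambient dimension on density estimation in factor models.

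Our densities are Gaussian location mixtures. In fixed dimension and at fixed noise, such mixtures have nearly parametric rates under tail conditions (Ghosal and van der Vaart, 2001; Saha and Guntuboyina, 2020; Kim and Guntuboyina, 2022). The closest high-dimensional result is due to Doss et al. (2023). For a bounded number of bounded centers, they obtain the squared Hellinger rate $D/n$ by comparing moment tensors. We also use moment tensors, but ours have growing rank.

Several tools are borrowed:

- coding bounds from Barron and Cover (1991) and Yang and Barron (1999);
- Maurey's sampling argument (Pisier, 1981), and its use for likelihoods by Barron et al. (2008);
- randomized multilevel debiasing from Rhee and Glynn (2015).

To our knowledge, the rate, the multiscale decomposition behind its upper bound and the matching packing are new.

### 1.2. Summary of Contributions

All results assume $\alpha\ge1$, $\sigma\le1$ and $D\ge n^\eta$, and ignore powers of $\log n$.

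1. *We determine the minimax rate jointly in sample size, data dimension and noise level* (Theorem 1). The generator need not be invertible, and the prior need not have a density.

2. *We show that the rate has infinitely many phases* (Corollary 5). On the $k$th plateau the effective number of parameters is $\sigma^{-d}D^k$, although the generator has only $D$ coordinates.

3. *For $\alpha\ge d/2$ we give an oracle inequality for the EBVAE whose estimation term is the minimax rate* (Theorem 3). It concerns the Hellinger risk of the fitted marginal and requires decoder means in the Hölder ball. It involves neither the complexity of the encoder family nor a variance floor. Softmax encoders make the approximation term negligible (Corollary 6). The threshold $d/2$ is sharp for this inequality (Proposition 7).

### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\phi_s$ for the $\mathcal N(0,s^2I_D)$ density, and $\phi=\phi_1$. We set $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ and write $D_{\rm KL}$ for the Kullback–Leibler divergence.

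Throughout, $L=\log n$. Constants $c,C$, and those implicit in $\asymp$, depend only on $(d,\alpha,\eta)$ and may change between occurrences. We always assume $n\ge n_0(d,\alpha,\eta)$.

Let $\underline\alpha=\lceil\alpha\rceil-1$. The Hölder ball $\mathcal B$ consists of the maps $G:[0,1]^d\to\mathbb R^D$ with
$$\|\partial^\gamma G(z)\|\le1\ \ (|\gamma|\le\underline\alpha),\qquad \|\partial^\gamma G(z)-\partial^\gamma G(z')\|\le\|z-z'\|^{\alpha-\underline\alpha}\ \ (|\gamma|=\underline\alpha).$$

### 1.4. Organization

Section 2 defines the estimator. Section 3 states the main theorems, Section 4 gives applications, and Section 5 discusses limitations. Appendix A proves the main results from four lemmas, which are proved in Appendix B.

## 2. Empirical Bayes Variational Autoencoder

A decoder $\mathcal N(G(z),s^2I_D)$ and a prior $\pi$ on $[0,1]^d$ define the marginal density
$$p_{G,\pi,s}(x)=\int\phi_s(x-G(z))\,\pi(dz)$$
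and a posterior $p_{G,\pi,s}(\cdot|x)$. An encoder is a Markov kernel $q(\cdot|x)$. Let $p^*$ be the data density. Following Tang and Yang (2021), we use the loss
$$m(G,s,q,\pi,x)=\log\frac{p^*(x)}{p_{G,\pi,s}(x)}+D_{\rm KL}\big(q(\cdot|x)\,\|\,p_{G,\pi,s}(\cdot|x)\big).\tag{1}$$
It equals the negative ELBO plus $\log p^*(x)$.

Given decoder, encoder and prior families $\mathcal F_{dd},\mathcal F_{ed},\mathcal F_{prior}$, an EBVAE estimator with tolerance $\delta\ge0$ is a measurable $(\hat G,\hat s,\hat q,\hat\pi)$ that minimizes
$$M_n=\frac1n\sum_{i=1}^n m(G,s,q,\pi,x_i)\tag{2}$$
over these families up to an additive $\delta$. We write $\hat p=p_{\hat G,\hat\pi,\hat s}$.

## 3. Main Theoretical Results

**Assumption A** We have $\alpha\ge1$, $\sigma\in(0,1]$ and $D\ge n^\eta$ for a fixed $\eta>0$. The data $x_1,\dots,x_n$ are i.i.d. from a density $p^*$ in
$$\mathcal P(\sigma)=\{p_{G,\pi,\sigma}:\ G\in\mathcal B,\ \pi\text{ a probability measure on }[0,1]^d\}.$$

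Put $N_0=\sigma^{-d}$. For real $N\ge1$, define $a(N)=N^{-\alpha/d}/\sigma$ and
$$b(N)=\begin{cases}a(N),&N<N_0,\\[2pt] \displaystyle\sqrt{\frac{N_0}{N}}\;a(N)\prod_{j\ge0:\ ND^{-j}\ge N_0}a(ND^{-j}),&N\ge N_0.\end{cases}\tag{3}$$
Since $a(N_0)=\sigma^{\alpha-1}\le1$, the function $b$ is nonincreasing. The rate is
$$r=\min\Big\{1,\ \frac{N_0}{n}+\inf_{N\ge1}\Big(b(N)^2+\frac{ND}{n}\Big)\Big\}.\tag{4}$$

**Theorem 1** *Under Assumption A,*
$$L^{-C}r\ \le\ \inf_{\tilde p}\sup_{p^*\in\mathcal P(\sigma)}\mathbb E\,H^2(\tilde p,p^*)\ \le\ L^Cr,$$
*where the infimum is over all density estimators. If $r<1$, the same bounds hold for the loss $D_{\rm KL}(p^*\|\tilde p)$. If $r\ge L^CN_0/n$, the lower bound already holds for the uniform prior and generators of the form $G(z)=(cz,g(z))$.*

**Remark 2** *The quantity $a(N)$ is the size, in noise units, of the details of $G$ that appear when the latent cube is cut into $N$ pieces. An observation locates $z$ only within one of about $N_0$ cells. Finer details are visible only through the moments of $x$ within a cell.*

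*A moment tensor of order $k$ can hold $D^{k-1}$ vectors. Holding $N/N_0$ vectors therefore requires $D^{k-1}\ge N/N_0$. Each additional tensor factor must come from a detail of $G$ at an intermediate scale, which explains the product in (3). Averaging over the $N/N_0$ pieces of a cell explains the square root.*

We now turn to the EBVAE.

**Condition A** Every decoder in $\mathcal F_{dd}$ has $G\in\mathcal B$ and $0<s\le1$. The families $\mathcal F_{ed}$ and $\mathcal F_{prior}$ are arbitrary.

**Theorem 3** *Suppose that Assumption A and Condition A hold and that $\alpha\ge d/2$. Then every EBVAE estimator with tolerance $\delta$ satisfies*
$$\mathbb E\,H^2(\hat p,p^*)\le4\inf_{\mathcal F_{dd},\mathcal F_{ed},\mathcal F_{prior}}\mathbb E_{p^*}\big[m(G,s,q,\pi,x)\big]+4\delta+L^Cr.$$

**Remark 4** *The estimator uses neither $\sigma$ nor the resolution $N$ that optimizes (4). The decoder family may be the whole Hölder ball, with $s$ arbitrarily close to zero. Thus ELBO maximization adapts to the phase without a sieve or a penalty.*

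## 4. Applications

### 4.1. The Phases of the Rate

Let $\nu=n\sigma^d$ be the number of observations per cell. For $k\ge1$, set
$$\nu_k=\sigma^{-2k(\alpha-1)}D^{\,2k-1+(k-1)(k+2)\alpha/d},\qquad\nu_k'=\sigma^{-2(\alpha-1)}\nu_k.$$
These thresholds satisfy $\nu_1\le\nu_1'<\nu_2\le\nu_2'<\cdots$.

**Corollary 5** *Under Assumption A,*
$$r\asymp\begin{cases}\min\Big\{1,\ \dfrac{\sigma^{-d}}n+\sigma^{-\frac{2d}{2\alpha+d}}\Big(\dfrac Dn\Big)^{\frac{2\alpha}{2\alpha+d}}\Big\},&\nu\le\nu_1,\\[8pt] \dfrac{\sigma^{-d}D^k}{n},&\nu_k\le\nu\le\nu_k',\quad k\ge1,\\[8pt] \dfrac{\sigma^{-d}D^k}{n}\Big(\dfrac{\nu}{\nu_k}\Big)^{\frac{d}{2k\alpha+2d}},&\nu'_{k-1}\le\nu\le\nu_k,\quad k\ge2.\end{cases}$$

Apart from the cost $\sigma^{-d}/n$ of the prior, the dependence on $n$ therefore passes through
$$n^{-\frac{2\alpha}{2\alpha+d}},\quad n^{-1},\quad n^{-\frac{4\alpha+d}{4\alpha+2d}},\quad n^{-1},\quad n^{-\frac{6\alpha+d}{6\alpha+2d}},\quad n^{-1},\quad\dots$$
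Suppose that $\alpha>1$ and that $\sigma$ is a fixed negative power of $D$. Then each phase of Corollary 5 spans a polynomial range of sample sizes, and each falls under Assumption A for small enough $\eta$.

### 4.2. Softmax Encoders

Gaussian encoders generally leave an approximation error (Tang and Yang, 2021; Shekhovtsov et al., 2022). A different simple family avoids it. Let $\mathcal Z_n=\{0,n^{-2},2n^{-2},\dots,1\}^d$.

**Corollary 6** *Let $\mathcal F_{dd}$ contain all decoders allowed by Condition A, and let $\mathcal F_{prior}$ contain all priors on $\mathcal Z_n$. Let $\mathcal F_{ed}$ contain all kernels*
$$q(z|x)\propto\exp(\langle w_z,x\rangle+v_z),\qquad z\in\mathcal Z_n,$$
*where $v_z=-\infty$ is allowed. If Assumption A holds, $\alpha\ge d/2$ and $\delta\le1/n$, then $\mathbb EH^2(\hat p,p^*)\le L^Cr$.*

This single estimator is minimax optimal up to logarithms simultaneously for all $\sigma\in(0,1]$.

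### 4.3. Rough Decoders

Below the threshold $d/2$, a decoder can fit the noise of individual observations.

**Proposition 7** *Let $1\le\alpha<d/2$, $\eta\in(2\alpha/d,1)$, $D=\lceil n^\eta\rceil$, $\sigma=1$ and $p^*=\phi$. Then $r\le C\sqrt{D/n}$. Nevertheless, there are families satisfying Condition A, with zero approximation error, for which the exact EBVAE estimator has $H^2(\hat p,p^*)\ge c$ with probability tending to one.*

## 5. Discussion

In high dimension, the difficulty of learning a smooth latent variable model depends on how many moment tensors the sample can resolve at the noise scale. For $\alpha\ge d/2$, an EBVAE with an adequate encoder attains the resulting rate.

Our results have several limits. The logarithmic exponents are not optimized and depend on $\eta$. Theorem 3 concerns global optimization and gives no efficient algorithm. It controls the fitted marginal in Hellinger distance, but not the encoder error on new data. For $\alpha<d/2$, the minimax rate is attained by the aggregation procedure in the proof of Theorem 1. We do not determine the rate of maximum likelihood over the whole Hölder ball in that range.

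## References

A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37, 1991.

A. Barron, C. Huang, J. Li and X. Luo. The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift for Jorma Rissanen*, 2008.

M. Chae, D. Kim, Y. Kim and L. Lin. A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. *JMLR*, 24, 2023.

S. Chakraborty and D. Dunson. Factor-assisted density estimation: when ambient dimension enables oracle rates. arXiv:2610.20944, 2026.

N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 51, 2023.

S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 29, 2001.

A. Kim and A. Guntuboyina. Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Stat.*, 16, 2022.

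D. Kingma and M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.

H. Kwon and M. Chae. Minimax optimal density estimation using a shallow generative model with a one-dimensional latent variable. *AISTATS*, 2024.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63, 2015.

S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*, 48, 2020.

A. Shekhovtsov, D. Schlesinger and B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022.

R. Tang and Y. Yang. On empirical Bayes variational autoencoder: an excess risk bound. *COLT*, 2021.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

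K. Yakovlev, A. Markovich and N. Puchkin. Implicit score matching meets denoising score matching: improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378, 2025.

K. Yakovlev and N. Puchkin. Generalization error bound for denoising score matching under relaxed manifold assumption. *COLT*, 2025.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1999.

# Appendix

**Notations.** For $\kappa\in[n^{-2},1]$, let $\mathcal B_\kappa$ be the set of $G\in\mathcal B$ that equal an affine map plus an element of $\kappa\mathcal B$. Let $b_\kappa$ be (3) with $a$ replaced by $\kappa a$. Only the lower bound uses $\kappa<1$. Call $(N,\kappa)$ *admissible* if
$$N_0\le n,\qquad1\le N\le n/D,\qquad\kappa a(N)\le1.$$
Fix such a pair. Consider $\theta=G/s$ with $G\in\mathcal B_\kappa$ and $s\in[\sigma/2,1]$. Then $\|\theta\|\le2n$, and $\theta$ is $C/\sigma$-Lipschitz.

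*Levels.* Cubes of level $l$ are the dyadic cubes of side $2^{-l}$. Let $l(N')$ be the least $l$ with $2^{-l}\le N'^{-1/d}L^{-2}$, and let $a_l=\kappa2^{-l\alpha}/\sigma$. Then
$$2^{d\,l(N')}\asymp N'L^{2d},\qquad a_{l(N')}\le\kappa a(N')/L^2.$$
Put $l_*=l(N)$ and $l_\infty=l(n)+\lceil2\log_2n\rceil$.

For $l\le l_\infty$, take Taylor polynomials on the cubes of level $l$, keeping the affine part, and round their coefficients to a grid of mesh $n^{-C}$. This gives piecewise polynomials $\theta_l$ of degree at most $\lceil\alpha\rceil$ with
$$\sup_z\|\theta(z)-\theta_l(z)\|\le Ca_l,\qquad\theta_l\in\Theta_l,\qquad\log|\Theta_l|\le C2^{dl}DL.\tag{5}$$
The finite sets $\Theta_l$ do not depend on $\theta$.

*Cells.* A cell is a cube of level $l(N_0)$. There are $M\le L^CN_0$ cells. For a cell $Q$, let $c_Q$ be the value of $\theta_{l_*}$ at its center. Then $\|\theta(z)-c_Q\|\le C/L^2$ on $Q$.

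Let $w_Q=\pi(Q)$, and let $\pi_Q$ be the conditional prior on $Q$, chosen arbitrarily if $w_Q=0$. The density of $x/s$ under $p_{G,\pi,s}$ is
$$p(x)=\sum_Qw_Q\,\phi(x-c_Q)F_Q(x-c_Q),\qquad F_Q(y)=\int e^{\langle\theta(z)-c_Q,y\rangle-\|\theta(z)-c_Q\|^2/2}\,\pi_Q(dz).\tag{6}$$
Jensen's inequality gives $\int F_Q^4\phi\le C$.

*Regular points.* Define the seminorms
$$S_l(y)=\sup_z|\langle\theta(z)-\theta_l(z),y\rangle|,\qquad S(y)=\max_Q\sup_{z\in Q}|\langle\theta(z)-c_Q,y\rangle|.$$
Call $y$ *regular* if
$$\|y\|\le2n,\qquad S(y)\le L^{-1/2},\qquad S_l(y)\le L^{3/2}\max(a_l,a_{l_*})\ \text{ for all }l\le l(n).$$
At a regular point, $F_Q(y)\in[1/2,2]$.

Finally, let $\bar l=l(n/D)$ if $\alpha\ge d/2$, and $\bar l=l_*$ otherwise. Set
$$\Delta(y)=\frac1n+\begin{cases}b_\kappa(N)^2,&N\ge N_0,\\ \sum_{l=l_*}^{\bar l}2^{d(l-l_*)}S_l(y)^2,&N<N_0.\end{cases}$$
The choice of $\bar l$ ensures that $2^{d(l-l_*)}a_l^2\le a_{l_*}^2$ for $l_*\le l\le\bar l$.

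## Appendix A. Proof of Main Results

### A.1. Main Theoretical Results

We use four lemmas. In the first three, $(N,\kappa)$ is admissible.

**Lemma 8** *(a) Fix $\theta$ and let $y\sim\phi$. With probability at least $1-n^{-4}$, the point $y$ is regular and $S_l(y)\le CLa_l$ for all $l\le l(n)$.*

*(b) Let $\alpha\ge d/2$. Fix $\mu_1,\dots,\mu_n\in\mathbb R^D$, and let $\varepsilon_i$ be i.i.d. $\mathcal N(0,\lambda^2I_D)$ with $\lambda\le2$. With probability at least $1-e^{-L^2/2}$, the following holds simultaneously for all $\theta$. There are $\xi_i\ge0$ with $\sum_i\xi_i^2\le L^CND$ such that, with $t_i=L+\xi_i$,*
$$\|\varepsilon_i\|\le n,\qquad S(\varepsilon_i)\le Ct_i/L^2,\qquad|\langle\mu_i-c_Q,\varepsilon_i\rangle|\le t_i\|\mu_i-c_Q\|\ \text{ for all }Q,$$
$$S_l(\varepsilon_i)\le Ct_i\max(a_l,a_{l_*})\ \text{ for }l\le l(n),\qquad\sum_iS_l(\varepsilon_i)^2\le L^Cna_l^2\ \text{ for }l\le\bar l.$$

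The next lemma is the central step. It compresses each density by a random, nearly unbiased code. We write $\mathbf E$ for expectation over this auxiliary randomness.

**Lemma 9** *There is a finite set $\mathcal C$ of functions, with lengths satisfying $\sum_{f\in\mathcal C}e^{-{\rm len}(f)}\le1$, that has the following property. For every $(\theta,\pi)$ there is a random $f\in\mathcal C$ of the form*
$$f(x)=\sum_Q\tilde w_Q\,\phi(x-c_Q)Y_Q(x-c_Q),\qquad\tilde w_Q\ge w_Q,\quad\sum_Q\tilde w_Q\le1+\tfrac1n,\quad\tfrac14\le Y_Q\le4,$$
*with $\mathbf E\,{\rm len}(f)\le L^C(ND+N_0)$. For every cell $Q$ and regular $y$,*
$$\mathbf E\big(Y_Q(y)-F_Q(y)\big)^2\le C\Delta(y).$$
*If $\alpha\ge d/2$, then also $|\mathbf EY_Q(y)-F_Q(y)|\le C(\Delta(y)+ND/n)$.*

Integrate these bounds over the event in Lemma 8(a). On its complement, use Cauchy–Schwarz and $\int F_Q^4\phi\le C$. This gives
$$\int\mathbf E(Y_Q-F_Q)^2\phi\le L^C\Big(b_\kappa(N)^2+\frac1n\Big),\qquad\int|\mathbf EY_Q-F_Q|\,\phi\le L^C\Big(b_\kappa(N)^2+\frac{ND}n\Big),\tag{7}$$
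where the second bound requires $\alpha\ge d/2$.

**Lemma 10** *There is a probability density $W$ on $(\mathbb R^D)^n$ such that, for all $G\in\mathcal B_\kappa$ and all $\pi$,*
$$D_{\rm KL}(p_{G,\pi,\sigma}^{\otimes n}\,\|\,W)\le L^C\big(ND+N_0+nb_\kappa(N)^2\big).$$

For the last lemma, let $\mathcal I_1=[1,N_0]$ and $B_1=a$. For $k\ge2$, let
$$\mathcal I_k=[N_0D^{k-2},N_0D^{k-1}],\qquad B_k(N)=\sqrt{N_0/N}\;a(N)\prod_{j=0}^{k-2}a(ND^{-j}).$$
Thus $b_\kappa=\kappa^kB_k$ on $\mathcal I_k$, except possibly at its right endpoint.

**Lemma 11** *Let $N\in\mathcal I_k$, $N\le n$ and $\kappa a(N)\le1$. There are at least $\exp(ND/L^C)$ generators $(cz,g(z))$ in $\mathcal B_\kappa$ whose densities, under the uniform prior and noise level $\sigma$, are pairwise at Hellinger distance at least $c\kappa^kB_k(N)$.*

#### A.1.1. Proof of Theorem 1

*Upper bound.* The Hellinger bound is trivial if $r=1$. If $r<1$, choose $N$ with
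$$b(N)^2+(ND+N_0)/n\le\min(1,2r).\tag{8}$$
Then $(N,1)$ is admissible. Take $W$ from Lemma 10 and set $\tilde p=n^{-1}\sum_{i=1}^nW(\cdot\,|x_1,\dots,x_{i-1})$. Convexity and the chain rule give
$$\mathbb EH^2(\tilde p,p^*)\le\mathbb ED_{\rm KL}(p^*\|\tilde p)\le n^{-1}D_{\rm KL}(p^{*\otimes n}\|W)\le L^Cr.$$

*Two elementary lower bounds.* Let $R$ be the minimax squared Hellinger risk. Since $H^2\le D_{\rm KL}$, it suffices to bound $R$ from below.

First take the uniform prior and $G(z)=(cz,v)$ with a constant vector $\|v\|\le c$. This is a Gaussian mean problem in dimension $D-d$, so
$$R\ge c\min(1,D/n).\tag{9}$$

Next take $G(z)=(cz,0)$ and $M_0=\lfloor\min(N_0,n)^{1/d}/L^2\rfloor$. Suppose $M_0\ge2$, and consider priors on the centers of the $M_0^d$ cubes of side $1/M_0\ge\sigma L^2$. Nearest-center classification recovers $z$ from $x$ with probability at least $1-1/n$. A density estimate $\tilde p$ therefore gives an estimate of the prior weights with $\ell_1$ error at most $2H(\tilde p,p^*)+2/n$. The minimax $\ell_1$ risk for a distribution on $M_0^d\le n$ points is at least $c\sqrt{M_0^d/n}$, even if the $z_i$ are observed. Hence
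$$R\ge L^{-C}\min(1,N_0/n).\tag{10}$$
If $M_0<2$, then (10) follows from (9).

*The main lower bound.* Let $r_1=\min\{1,\inf_N(b(N)^2+ND/n)\}$. By (10), it remains to show $R\ge L^{-C}r_1$.

Put $N^\circ=r_1n/(2D)$ and $\Lambda=L^{C_1}$, with $C_1$ to be chosen. If $N^\circ\le\Lambda^2$, then (9) suffices. Otherwise, the definition of $r_1$ gives
$$b(N)^2\ge r_1/2\ge ND/n\qquad(1\le N\le N^\circ).$$

Let $N_1$ be the point of the form $N_0D^j$, $j\ge0$, in $(N^\circ/\Lambda,N^\circ)$ if there is one. Let $N_1=N^\circ$ otherwise. Put $N_2=N_1/\Lambda\ge N^\circ/\Lambda^2$. Since $D>\Lambda$, both points lie in a common interval $\mathcal I_k$, with $k\le2+1/\eta$.

If $N_2D<N_0$, then $r_1\le2\Lambda^2N_0/n$, and (10) suffices. So assume $N_2D\ge N_0$, and define $\kappa\le1$ by
$$\kappa^{2k}B_k(N_2)^2=N_2D/n.$$
We have $N_0\le n$ and $b\le1/\sigma\le n$, so $\kappa\ge n^{-2}$. The pair $(N_2,\kappa)$ is admissible.

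Lemma 10 at $N_2$ bounds the mutual information between the sample and any random element of $\mathcal B_\kappa$ by $I=L^CN_2D$. Lemma 11 at $N_1$ gives a packing $\Omega$ with $\log|\Omega|\ge\Lambda N_2D/L^C$. These two exponents do not depend on $C_1$.

By Fano's inequality (Tsybakov, 2009), every test among the elements of $\Omega$ has average error at least $1-(I+\log2)/\log|\Omega|$. This is at least $1/2$ for large $C_1$. Therefore
$$R\ge c\kappa^{2k}B_k(N_1)^2\ge c\Lambda^{-1-2k\alpha/d}\,\frac{N_2D}n\ge L^{-C}r_1.$$

Only (10) used nonuniform priors. If $r\ge5\Lambda^2N_0/n$, then $r_1\ge r/2>2\Lambda^2N_0/n$, and (10) is not needed. ∎

#### A.1.2. Proof of Theorem 3

We may assume $r<1$. Choose $N$ as in (8), and take $\kappa=1$. We will show that, with probability at least $1-C/n$, every $p=p_{G,\pi,s}$ with $G\in\mathcal B$ and $s\in(0,1]$ satisfies
$$\frac1n\sum_i\log\frac{p(x_i)}{p^*(x_i)}\le-\frac14H^2(p,p^*)+L^Cr.\tag{11}$$

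To see that this suffices, fix a competitor and let $M_n$ be its objective (2). The last term of (1) is nonnegative. So on the event (11),
$$H^2(\hat p,p^*)\le4(M_n)_++4\delta+L^Cr.$$
Markov's inequality for the likelihood ratio gives $\mathbb P(nM_n<-t)\le e^{-t}$, whence $\mathbb E(M_n)_+\le\mathbb EM_n+1/n$. Taking expectations and using $r\ge1/n$ proves the theorem.

*Step 1: the true density at the data.* Write $x_i=G^*(z_i)+\sigma\zeta_i$ with $z_i\sim\pi^*$. With probability at least $1-1/n$, every $z_i$ lies in a cell $Q$ with $\pi^*(Q)\ge1/(n^2M)$. Jensen's inequality on that cell gives
$$p^*(x_i)\ge\pi^*(Q)\,\phi_\sigma(\sigma\zeta_i)\,e^{\langle v_i,\zeta_i\rangle-1},$$
where $v_i$ depends only on $z_i$ and $\|v_i\|\le1$.

With $V_i=\|\zeta_i\|^2/D$, we also have
$$\log\frac{\sup_{s>0}\phi_s(\sigma\zeta_i)}{\phi_\sigma(\sigma\zeta_i)}=\frac D2(V_i-1-\log V_i).$$
By the chi-square Chernoff bound, this exceeds $3L$ with probability at most $2n^{-3}$. Thus, with probability at least $1-C/n$, for all $i$,
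$$p^*(x_i)\ge e^{-CL}\sup_{s>0}\phi_s(\sigma\zeta_i),\qquad0.9D\le\|\zeta_i\|^2\le2D.\tag{12}$$

*Step 2: comparison with the code.* Fix $s\in[\sigma/2,1]$ and divide the data by $s$. This changes neither side of (11). Now $x_i=\mu_i+\varepsilon_i$, where $\mu_i=G^*(z_i)/s$ and $\varepsilon_i=(\sigma/s)\zeta_i$. By (12), $p^*(x_i)\ge e^{-CL}\phi(\varepsilon_i)$.

Apply Lemma 8(b) conditionally on the $z_i$. For any $p$ of the form (6), take $f$ from Lemma 9 and put $f^+=f+p^*/n$. We claim that
$$\sum_i\mathbf E\log\frac{p(x_i)}{f^+(x_i)}\le L^Cnr.\tag{13}$$

Fix $i$. For a cell $Q$, put $u=\mu_i-c_Q$ and $y=x_i-c_Q=\varepsilon_i+u$. Call $Q$ *far* if $\|u\|>4t_i$, and *near* otherwise. For a far cell,
$$\phi(y)F_Q(y)\le\phi(\varepsilon_i)\exp\big(t_i\|u\|-\tfrac12\|u\|^2+t_i+\|u\|\big)\le e^{-L^2}\phi(\varepsilon_i).$$
Far cells therefore contribute at most $p^*(x_i)/n$ to $p(x_i)$. For a near cell,
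$$S(y)\le Ct_i/L^2,\qquad S_l(y)\le S_l(\varepsilon_i)+Ct_ia_l.\tag{14}$$

Suppose $\xi_i>L$. Near cells satisfy $F_Q(y)\le e^{t_i}\le4e^{t_i}Y_Q(y)$. Hence $\log(p/f^+)(x_i)\le t_i+\log4\le\xi_i^2$. These indices contribute at most $L^CND$ to (13).

Suppose $\xi_i\le L$. By (14), $y$ is regular for each near cell, and $\Delta(y)\le2\Delta(\varepsilon_i)+L^Cb(N)^2$. Use Lemma 9 and the inequality
$$\log\frac FY\le\frac{F-Y}F+\frac{(F-Y)^2}{FY}.$$
They give $\mathbf E\log(F_Q/Y_Q)(y)\le C\Delta(\varepsilon_i)+L^Cr$. Moreover,
$$p(x_i)\le\frac{p^*(x_i)}n+\sum_{\rm near}w_Q\phi(y)F_Q(y),\qquad f^+(x_i)\ge\frac{p^*(x_i)}n+\sum_{\rm near}w_Q\phi(y)Y_Q(y).$$
By concavity of the logarithm, $\log(p/f^+)(x_i)$ is at most a convex combination of $0$ and the numbers $\log(F_Q/Y_Q)(y)$. The weights do not depend on the auxiliary randomness. The last bound in Lemma 8(b) gives $\sum_i\Delta(\varepsilon_i)\le L^Cnr$. This proves (13).

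*Step 3: a union bound over the code.* Apply Markov's inequality to $\prod_i\sqrt{f^+/p^*}(x_i)$ and sum over $\mathcal C$. With probability at least $1-e^{-L^2}$, every $f\in\mathcal C$ satisfies
$$\frac12\sum_i\log\frac{f^+(x_i)}{p^*(x_i)}\le n\Big(\int\sqrt{f^+p^*}-1\Big)+{\rm len}(f)+L^2.$$
Let $\bar f=\mathbf Ef^+$. Averaging this inequality, and using (13) and concavity of the square root, we get
$$\frac1n\sum_i\log\frac{p(x_i)}{p^*(x_i)}\le2\int\sqrt{\bar fp^*}-2+L^Cr.$$
Furthermore,
$$2\int\sqrt{\bar fp^*}-2=\int\bar f-1-H^2(\bar f,p^*)\le2\|\bar f-p\|_1-\tfrac12H^2(p,p^*).$$
By (7), $\|\bar f-p\|_1\le L^Cr$. This proves (11) for the fixed $s$, with $1/2$ in place of $1/4$.

*Step 4: all $s\ge\sigma/2$.* Take a union bound over a grid in $[\sigma/2,1]$ that has mesh $n^{-C}$ and contains $\sigma$. Recall that $\sigma\ge1/n$ and $D\le n$, and that (12) holds. Rounding $s$ to a sufficiently fine such grid therefore changes each $\log p(x_i)$ by at most $1/n$. It also moves $p$ by at most $1/n$ in $H^2$. This gives (11) for all $s\in[\sigma/2,1]$.

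*Step 5: $s<\sigma/2$.* Divide the data by $\sigma$, and use the event of Lemma 8(b) with $\theta=G/\sigma$. For $z\in Q$, put $v=\theta(z)-c_Q$. Then $\|v\|\le1$ and $|\langle v,\varepsilon_i\rangle|\le t_i$. With $u=\mu_i-c_Q$,
$$\|x_i-\theta(z)\|^2=\|\varepsilon_i+u-v\|^2\ge\|\varepsilon_i\|^2-2t_i\|u\|-2t_i+\tfrac12\|u\|^2-1\ge\|\varepsilon_i\|^2-3t_i^2.$$
Let $\lambda=\sigma/s>2$. Since $ND\le n$, we have $n^{-1}\sum_it_i^2\le L^C$. By (12),
$$\frac1n\sum_i\log\frac{p(x_i)}{p^*(x_i)}\le D\log\lambda-0.45(\lambda^2-1)D+\lambda^2L^C\le\lambda^2(L^C-0.16D)\le-1.$$
As $H^2\le2$, this implies (11). ∎

### A.2. Applications

#### A.2.1. Proof of Corollary 5

Since $b$ is nonincreasing, the infimum in (4) lies between $N^*D/n$ and $2N^*D/n$ whenever $b(N)^2$ crosses $ND/n$ at a point $N^*\ge1$.

For $\nu\le\nu_1$, the crossing is at $N^*=(n/(D\sigma^2))^{d/(2\alpha+d)}\le N_0$. If this number is below one, then $D>n$ and both sides of the claim equal one.

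Now let $k\ge2$ and $N=N_0K\in\mathcal I_k$. Then
$$B_k(N)^2=\sigma^{2k(\alpha-1)}K^{-1-2k\alpha/d}D^{(k-1)(k-2)\alpha/d}.$$
This equals $ND/n=KD/\nu$ exactly when $\nu=\nu_k(K/D^{k-1})^{2+2k\alpha/d}$. As $K$ runs from $D^{k-2}$ to $D^{k-1}$, this value runs from $\nu'_{k-1}$ to $\nu_k$. For $\nu_k\le\nu\le\nu_k'$ and $k\ge1$, the crossing is at the jump $N^*=N_0D^{k-1}$. In both cases $N^*D/n$ dominates $N_0/n$ and is at most one. ∎

#### A.2.2. Proof of Corollary 6

We may assume $r<1$, so that $\sigma\ge1/n$. Obtain $\pi$ by rounding $z\sim\pi^*$ to $\mathcal Z_n$. By convexity,
$$D_{\rm KL}(p^*\|p_{G^*,\pi,\sigma})\le Cn^{-4}/\sigma^2\le1/n.$$
The posterior of this model is the softmax encoder with $w_z=G^*(z)/\sigma^2$ and $v_z=\log\pi(z)-\|G^*(z)\|^2/(2\sigma^2)$. Apply Theorem 3. ∎

#### A.2.3. Proof of Proposition 7

Here $b(N)^2\le1/N$, which gives the bound on $r$.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $[1/8,7/8]^d$ and equals one on $[1/4,3/4]^d$. For a cube $I$, let $\psi_I$ be its rescaling to $I$. Partition $[0,1]^d$ into cubes of side $h=1/\lceil n^{1/d}\rceil$.

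Use the uniform prior, all encoders and $s=1$. Let the decoder means be $G=0$ and the maps
$$G=ce_1+ch^\alpha\sum_I\psi_I\,\omega_I,\qquad\|\omega_I\|\le1,$$
where $e_1$ is the first basis vector. These maps lie in $\mathcal B$ for small $c$. The approximation error is zero, and the EBVAE maximizes the likelihood.

Give each observation its own cube, and choose $\omega_I=x_i/\|x_i\|$ there. Integrating only over $\{\psi_I=1\}$ shows that
$$\log(p/p^*)(x_i)\ge ch^\alpha\|x_i\|-|\langle x_i,e_1\rangle|-CL.$$
With probability tending to one, this is positive for all $i$, because $h^\alpha\sqrt D\asymp n^{\eta/2-\alpha/d}$. Hence $\hat G\ne0$. The first coordinate of $\hat G$ is then at least $c/2$ everywhere. The event $\{\langle x,e_1\rangle>0\}$ therefore separates $\hat p$ from $p^*$ by a constant. ∎

## Appendix B. Remaining Proofs

### B.1. Proof of Lemma 8

Let $g$ be a vector-valued piecewise polynomial of degree at most $\lceil\alpha\rceil$. Write each piece in coordinates rescaled to the unit cube, and let $\mathcal U(g)$ be the set of its normalized nonzero coefficient vectors. Each coefficient vector has norm at most $C\sup_z\|g(z)\|$, as one sees by projecting onto unit vectors. Hence
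$$\sup_z|\langle g(z),y\rangle|\le C\sup_z\|g(z)\|\max_{v\in\mathcal U(g)}|\langle v,y\rangle|.$$

Let $T_l(y)$ be the maximum on the right for $g=\theta_{l+1}-\theta_l$. Let $T(y)$ be the maximum for the function equal to $\theta_{l_*}-c_Q$ on each cell $Q$. Each maximum involves at most $n^C$ unit vectors. For $\|y\|\le n$ and $l\le l(n)$, telescoping and (5) give
$$S_l(y)\le Ca_l+C\sum_{l\le l'<l_\infty}a_{l'}T_{l'}(y),\qquad S(y)\le S_{l_*}(y)+CL^{-2}T(y).\tag{15}$$

(a) With probability at least $1-n^Ce^{-L^2/2}$, we have $\|y\|\le n$ and all these maxima are at most $L$. Apply (15).

(b) Let $T^{(i)}$ be $T(\varepsilon_i)$ with the directions of the vectors $\mu_i-c_Q$ added to the maximum. It depends on $\theta$ only through $\theta_{l_*}$. For fixed $\theta_{l_*}$,
$$\mathbb E\exp\big((T^{(i)}-L)_+^2/16\big)\le1+\sqrt2\,n^Ce^{-L^2/16}\le1+1/n.$$
The same bound holds for $\xi_{il}=(T_l(\varepsilon_i)-L)_+$ when $(\theta_l,\theta_{l+1})$ is fixed.

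Use independence over $i$, Markov's inequality, and union bounds over the sets in (5). With the stated probability, $\|\varepsilon_i\|\le n$ for all $i$, and for all $\theta$ and $l<l_\infty$,
$$\sum_i(T^{(i)}-L)_+^2\le L^CND,\qquad\sum_i\xi_{il}^2\le L^C2^{dl}D.$$
Define
$$\xi_i=(T^{(i)}-L)_++\sum_{l<l_\infty}\min(1,a_l/a_{l_*})\,\xi_{il}.$$
Because $\alpha\ge d/2$, the sequence $a_l2^{dl/2}$ is nonincreasing. There are at most $CL$ levels, so the triangle inequality in $\mathbb R^n$ gives $\sum_i\xi_i^2\le L^CND$.

For $l'\ge l$, we have $a_{l'}\le\max(a_l,a_{l_*})\min(1,a_{l'}/a_{l_*})$. With (15) and $T^{(i)}\le t_i$, this gives the pointwise bounds. Finally, for $l\le\bar l$,
$$\Big(\sum_iS_l(\varepsilon_i)^2\Big)^{1/2}\le CLa_l\sqrt n+L^C\sum_{l\le l'<l_\infty}a_{l'}\sqrt{2^{dl'}D}\le L^Ca_l\sqrt n.\qquad∎$$

### B.2. Proof of Lemma 9

We describe $f$ by a list of items, each from a finite set determined by the earlier items. Its length is the sum of the logarithms of the sizes of these sets. This guarantees $\sum e^{-{\rm len}}\le1$.

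First record $\theta_{l_*}$, which determines the $c_Q$. Then record the weights $\tilde w_Q$, obtained by rounding $w_Q$ up to a multiple of $1/(nM)$. These items cost at most $L^C(ND+N_0)$.

We use two observations.

*Nets.* Equip an $h$-dimensional space of polynomials with the supremum norm on $\{\|y\|\le2n\}$. Its ball of radius $e^{CL^2}$ has an $n^{-2}$-net of log-size at most $ChL^2$. All polynomials coded below have degree at most $L$ and lie in such a ball.

*Clipping.* It suffices to construct real-valued $Y_Q$ and then clip them to $[1/4,4]$. Indeed, when $F\in[1/2,2]$, clipping does not increase $|Y-F|$, and it changes $Y$ by at most $4(Y-F)^2$.

**Case $N\ge N_0$.** Let $J\le1/\eta$ be the largest $j$ with $ND^{-j}\ge N_0$. Put $l_j=l(ND^{-j})$, so that $l_*=l_0\ge\dots\ge l_J\ge l(N_0)$. On a cell $Q$, write $\theta-c_Q=g_0+\dots+g_{J+1}$, where
$$g_0=\theta-\theta_{l_0},\qquad g_j=\theta_{l_{j-1}}-\theta_{l_j}\ \ (1\le j\le J),\qquad g_{J+1}=\theta_{l_J}-c_Q.$$
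Set $\beta_j=\kappa a(ND^{-j})$ for $j\le J$, and $\beta_{J+1}=1$. These numbers are nondecreasing in $j$. At regular points, $|\langle g_j(z),y\rangle|\le\beta_j$ for all $j$ and all $z\in Q$.

Hence, at regular points, the integrand of $F_Q$ is within $n^{-2}$ of
$$e^{-\|\sum_jg_j(z)\|^2/2}\sum_{|\gamma|\le L}\ \prod_{j=0}^{J+1}\frac{\langle g_j(z),y\rangle^{\gamma_j}}{\gamma_j!}.\tag{16}$$
Call a multi-index $\gamma$ *cheap* if
$$\gamma_0+\dots+\gamma_j\le j+1\quad\text{for some }j\le J.$$
We show that the cheap terms span a small space and that the other terms are small.

*Cheap terms.* Suppose that $\gamma$ is cheap through $j$, and let $I\subset Q$ be a cube of level $l_j$. On $I$, the functions $g_{j+1},\dots,g_{J+1}$ are polynomials of bounded degree. Their values thus lie in a subspace $U_I\subset\mathbb R^D$ of dimension at most $C$, determined by $\theta_{l_0},\dots,\theta_{l_J}$.

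For $z\in I$, the $\gamma$-term of (16) is a product of two polynomials in $y$. The first has degree at most $j+1$. The second has degree at most $L$ and depends only on the projection of $y$ onto $U_I$. Such products span a space of dimension at most $(D+1)^{j+1}L^C$. This space also contains the integral of the term over $I$, whatever the prior.

The integral of all cheap terms against $\pi_Q$ therefore lies in a space $\mathcal W_Q$, determined by $\theta_{l_0},\dots,\theta_{l_J}$, with
$$\sum_Q\dim\mathcal W_Q\le\sum_{j=0}^J2^{dl_j}(D+1)^{j+1}L^C\le L^CND.$$
Record $\theta_{l_1},\dots,\theta_{l_J}$ and, for each $Q$, a net point $P_Q$ approximating this integral. The cost is at most $L^CND$.

*The other terms.* If $\gamma$ is not cheap, then $\gamma_0+\dots+\gamma_j\ge j+2$ for every $j\le J$. Hence
$$\prod_{j=0}^{J+1}\beta_j^{\gamma_j}=\prod_{j=0}^J\Big(\frac{\beta_j}{\beta_{j+1}}\Big)^{\gamma_0+\dots+\gamma_j}\le\prod_{j=0}^J\Big(\frac{\beta_j}{\beta_{j+1}}\Big)^{j+2}=\beta_0^2\beta_1\cdots\beta_J=\sqrt{\frac N{N_0}}\;b_\kappa(N).$$
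Let $R(z,y)$ be the sum of these terms in (16). At regular points,
$$|R(z,y)|\le e^{J+2}\sqrt{N/N_0}\;b_\kappa(N).$$

Draw $K=\lceil N/N_0\rceil$ independent points $Z_1,\dots,Z_K$ from $\pi_Q$. The average $K^{-1}\sum_iR(Z_i,y)$ is unbiased for $\int R(z,y)\,\pi_Q(dz)$. At regular points its variance is at most $Cb_\kappa(N)^2$.

The polynomial $R(Z_i,\cdot)$ is determined by the $J+2$ bounded vectors $g_j(Z_i)$. Rounding these vectors to precision $e^{-CL^2}$ changes it by at most $n^{-2}$ on $\{\|y\|\le2n\}$. Recording all rounded vectors costs $CMKDL^2\le L^CND$.

Let $Y_Q$ be $P_Q$ plus the rounded average. At regular points, its bias is at most $3n^{-2}$ and its mean squared error is at most $C\Delta(y)$.

**Case $N<N_0$.** For $l_*\le l\le\bar l$, consider
$$\int e^{-\|\theta(z)-c_Q\|^2/2}\sum_{0\le j\le L}\frac{\langle\theta_l(z)-c_Q,y\rangle^j}{j!}\,\pi_Q(dz).$$
On the intersection of $Q$ with a cube of level $l$, the values of $\theta_l-c_Q$ lie in a subspace of dimension at most $C$. As above, these polynomials lie in spaces determined by $(\theta_l,\theta_{l_*})$, of total dimension at most $L^C(2^{dl}+M)$.

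We can therefore record $\theta_l$ and net approximations $P_{Q,l}$ for all $Q$ at cost $L^C(2^{dl}D+N_0)$. At regular points,
$$|P_{Q,l}(y)-F_Q(y)|\le C\big(S_l(y)+n^{-2}\big).\tag{17}$$

Let $\chi_l$ be independent Bernoulli variables with means $\rho_l=2^{-d(l-l_*)}$, shared by all cells. Set
$$Y_Q=P_{Q,l_*}+\sum_{l_*<l\le\bar l}\frac{\chi_l}{\rho_l}\,(P_{Q,l}-P_{Q,l-1}).$$
Record the $\chi_l$, and then only the levels that this formula uses. The expected length is at most
$$L^C\sum_{l=l_*}^{\bar l}\rho_l\,(2^{dl}D+N_0)\le L^C(ND+N_0).$$

The mean of $Y_Q$ is $P_{Q,\bar l}$, and its variance is at most $\sum_l\rho_l^{-1}(P_{Q,l}-P_{Q,l-1})^2$. Since $\sum_l\rho_l^{-1}\le Cn$, (17) bounds the mean squared error by $C\Delta(y)$.

If $\alpha\ge d/2$, then $\rho_{\bar l}\asymp ND/n$. The bias bound follows from (17) and
$$S_{\bar l}(y)\le\rho_{\bar l}^{-1}S_{\bar l}(y)^2+\rho_{\bar l}\le\Delta(y)+CND/n.\qquad∎$$

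### B.3. Proof of Lemma 10

Divide the data by $\sigma$. Take $f$ from Lemma 9 and let $f^\circ=f/\int f$. We use the log-sum inequality and the bound $F\log(F/Y)-F+Y\le(F-Y)^2/Y$. They give
$$D_{\rm KL}(p\|f^\circ)\le\int\Big(p\log\frac pf-p+f\Big)\le\frac4n+4\sum_Qw_Q\int(F_Q-Y_Q)^2\phi.$$
Let $W$ be proportional to $\sum_{f\in\mathcal C}e^{-{\rm len}(f)}(f^\circ)^{\otimes n}$. For every $f\in\mathcal C$,
$$D_{\rm KL}(p^{\otimes n}\|W)\le{\rm len}(f)+nD_{\rm KL}(p\|f^\circ).$$
Apply $\mathbf E$ and the first bound in (7). ∎

### B.4. Proof of Lemma 11

We place a free vector in each of many small cubes. Coarser details of the generator give each cube an address, so that the $k$th moment tensor keeps the vectors apart. Note that $k\le2+1/\eta$.

*Nested cubes.* Let $\bar N=\min(N,N_0)$ and $M_0=\max\{1,\lfloor\bar N^{1/d}/L^2\rfloor\}$. Partition $[0,1]^d$ into $M_0^d$ equal *blocks*, which form generation $0$. If $M_0>1$, their side is at least $\sigma L^2$.

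Let $D'=\lfloor(D-d)/k\rfloor$. For $k\ge2$, put
$$M_1=\Big\lfloor\min\Big(D',\frac N{N_0D^{k-2}}\Big)^{1/d}\Big\rfloor,\qquad M_j=\lfloor D'^{1/d}\rfloor\quad(2\le j\le k-1).$$
To form generation $j\le k-1$, take each cube of generation $j-1$ and split its concentric cube of half the side into $M_j^d$ equal cubes. Give siblings distinct labels $i(I)\in\{1,\dots,D'\}$.

Call the cubes of generation $k-1$ *leaves*. Each block has $K$ leaves, where $K\asymp N/\bar N$ and $K\le N/\bar N$. There are at least $N/L^C$ leaves in total.

Put $N^{(j)}=ND^{j+1-k}$ for $1\le j<k$, and $N^{(k)}=N$. Cubes of generation $j\ge1$ have side at least $2^{-j}(N^{(j)})^{-1/d}$. Leaves have side at least $2^{-k}N^{-1/d}$.

*Generators.* Use the bumps $\psi_I$ from Section A.2.3 and the standard basis $(e_i)$ of $\mathbb R^{D'}$. Given $\omega_I\in\{\pm D'^{-1/2}\}^{D'}$ for each leaf $I$, define
$$g_j=(N^{(j)})^{-\alpha/d}\sum_{I\text{ of generation }j}\psi_I\,e_{i(I)}\quad(1\le j<k),\qquad g_k=N^{-\alpha/d}\sum_{\text{leaves }I}\psi_I\,\omega_I.$$
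Let $G_\omega(z)=c\,(z,\kappa g_1(z),\dots,\kappa g_k(z),0)$. Within each $g_j$ the bumps have disjoint supports. The bounds on the sides therefore imply $G_\omega\in\mathcal B_\kappa$ for small $c$, which we now fix.

The Varshamov–Gilbert bound states that, for $h\ge8$, the cube $\{\pm1\}^h$ contains $2^{h/8}$ points at pairwise Hamming distance at least $h/8$ (Tsybakov, 2009). It gives a set $\Omega$ with $\log|\Omega|\ge ND/L^C$. For distinct $\omega,\omega'\in\Omega$, the average of $\|\omega_I-\omega_I'\|^2$ over the leaves is at least $1/2$.

*A separating statistic.* Split $x$ into groups $x^{(0)},x^{(1)},\dots,x^{(k)}$ matching the coordinates of $G_\omega$, and ignore the remaining coordinates. Let $O(x)$ be the block whose center is nearest to $x^{(0)}/c$. If $\psi_I(z)>0$ for some leaf $I$, then $z$ is at least one eighth of a side away from the boundary of its block. Given such a $z$, the block $O(x)$ is the correct one with probability at least $1-1/n$.

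For a leaf $I$, let $i_1,\dots,i_{k-1}$ be the labels along its line of descent. Put $E_I=e_{i_1}\otimes\dots\otimes e_{i_{k-1}}$, with $E_I=1$ if $k=1$. Within a block these tensors are orthonormal. For distinct $\omega,\omega'\in\Omega$, define
$$A_O=K^{-1/2}\sum_{\text{leaves }I\subset O}E_I\otimes(\omega_I-\omega_I'),\qquad\Phi(x)=\sigma^{-k}\big\langle A_{O(x)},\,x^{(1)}\otimes\dots\otimes x^{(k)}\big\rangle.$$
Then $\|A_O\|\le2$.

Given $z$, the groups are independent. For $j\ge1$, the mean of $x^{(j)}/\sigma$ has norm at most $\kappa a(N^{(j)})\le1$, so its second moment matrix is at most $2I_{D'}$. Hence $\mathbb E\Phi^2\le2^{k+2}$ under both $\omega$ and $\omega'$.

On a leaf $I$, the bumps of all its strict ancestors equal one. For $z\in I$, the conditional mean of $\sigma^{-k}x^{(1)}\otimes\dots\otimes x^{(k)}$ is therefore
$$\tau\,\psi_I(z)^{\min(k,2)}\,E_I\otimes\omega_I,\qquad\tau=(c\kappa)^k\prod_{j=1}^ka(N^{(j)}).$$
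Outside the leaves it is zero. The conditional law of $O(x)$ does not depend on $\omega$. It follows that
$$\mathbb E_\omega\Phi-\mathbb E_{\omega'}\Phi\ge\tau\sum_{\text{leaves }I}\Big(\int\psi_I^{\min(k,2)}\Big)\Big(\frac{\|\omega_I-\omega_I'\|^2}{2\sqrt K}-\frac4n\Big).$$
The integrals are all equal, and their sum is a positive constant. Since $K\le n$, the right side is at least a constant multiple of $\tau/\sqrt K$. Since $K\le N/\bar N$, it is at least a constant multiple of $\kappa^kB_k(N)$.

Finally, let $p_\omega$ be the density generated by $G_\omega$. Cauchy–Schwarz gives
$$|\mathbb E_\omega\Phi-\mathbb E_{\omega'}\Phi|\le H(p_\omega,p_{\omega'})\big(2\mathbb E_\omega\Phi^2+2\mathbb E_{\omega'}\Phi^2\big)^{1/2}.$$
This proves the claimed separation. ∎
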